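# A Batch-Size Threshold for Estimating the Wasserstein Distance between Quantum Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a quantum generative model requires comparing two ensembles of unknown states from randomly labeled samples. Yao, Li, Chen and Zhuang showed that the Wasserstein distance between $N$-state ensembles can be estimated from $O(N\log N)$ samples in fixed dimension, and from $O(N^2\log N)$ SWAP tests in any dimension. We determine how far the second bound can be improved when $q$ samples from each ensemble are measured together and only classical information passes between measurements. For uniform pure-state ensembles in dimension at least $N^4$, at any fixed error below $1/2$, the sample complexity is $N^{2\pm o(1)}/\sqrt q$ whenever $q=o(N\log N)$. The lower bound covers all adaptive protocols. This law ends abruptly: for suitable constants $c<C$, batches of size $cN\log N$ still require $N^{1.49}$ samples, while one batch of size $CN\log N$ suffices. For measurements on two samples at a time, in sufficiently large dimension and at small error $\epsilon$, the Wasserstein distance costs $\Theta(\epsilon^{-2}N^2\log N)$ samples. In the same setting, MMD-$k$ costs $\Theta(N)$ for fixed $\epsilon$ and every fixed $k\ge2$.

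## I. Introduction

A generative model for quantum data outputs a random label together with a quantum state. It is trained by reducing a distance between its output ensemble and a target ensemble [2]. The learner has no classical description of the states and cannot choose which label appears, so even evaluating the distance is a statistical problem.

Yao, Li, Chen and Zhuang [1] studied this problem for ensembles of $N$ states in two settings. With unlimited quantum memory and a sufficiently large fixed dimension, they placed the cost of the Wasserstein distance between $\Omega(N^{1-\gamma})$ and $O(N\log N)$. The upper bound uses tomography, and its constant grows with the dimension. With SWAP tests on freshly drawn pairs, they obtained the dimension-free bound $O(N^2\log N)$. Their matching lower bound there concerns the estimator that tests every pair of labels.

A device with a finite coherence time lies between these settings. It can collect a batch of samples and measure them jointly, but must then start again with only a classical record. We ask how much of the factor $N$ between the two upper bounds such a device can save.

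**Our contributions.** Let $q$ be the number of samples per ensemble in a batch. For uniform pure ensembles in dimension $d\ge N^4$, at fixed error and failure probability below $1/2$, we prove the following.

| Batch size | Samples needed for the Wasserstein distance |
|---|---|
| $q=o(N\log N)$ | $N^{2\pm o(1)}/\sqrt q$ |
| $q=cN\log N$, $c$ small | at least $N^{1.49}$ |
| $q=CN\log N$, $C$ large | $O(N\log N)$ |

The main result is the lower bound, Theorem IV.1, which allows arbitrary adaptive measurements and needs only about $4\log_2N$ qubits per state. It shows that a protocol in this model with $O(N\log N)$ samples must measure a constant fraction of them at once. The matching upper bound comes from one measurement that estimates all fidelities within a batch, each with variance $O(\sqrt q)$.

We also treat measurements on two samples at a time, again in large dimension and at small error. There the Wasserstein estimator of Ref. [1] is optimal up to a constant factor. In contrast, the cost $N^{2-2/k}$ given there for MMD-$k$ can be reduced to $\Theta(N)$ for fixed $k\ge2$ and fixed error.

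**Related works.**
*Restricted collective measurements.* Chen, Li and Liu [3] proved a $1/\sqrt t$ tradeoff for tomography with $t$-copy measurements, for $t$ at most a small power of $1/\epsilon$. Their square root, like ours, comes from the shape of a typical Young diagram. Hallgren et al. [4] showed that efficient coset-state algorithms for graph isomorphism need joint measurements on $\Omega(n\log n)$ registers. This is the closest precedent we know for our threshold. Our Lemma A.1 is a version of the one-sided likelihood argument of Refs. [5, 6].

*Overlap estimation.* Our protocol combines dimension reduction, as studied by Lowe and Tan [7], with the collision statistic used in distributed inner-product estimation [8]. The single-batch protocol applies the quantum OR argument [9]. Error exponents for testing between ensembles are studied in Ref. [10].

*Classical estimation.* Our hard instances use moment matching as in the distinct-elements bound of Raskhodnikova et al. [11]. The MMD-$k$ estimator is max-norm matrix completion [12].

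## II. Preliminary: Ensembles and Distances

We consider uniform pure ensembles $\mathcal E_1=\{(1/N,\psi_i)\}_{i=1}^N$ and $\mathcal E_2=\{(1/N,\phi_j)\}_{j=1}^N$ in $\mathbb C^d$. A sample consists of a uniformly random label and one copy of its state. With $X_{ij}=|\langle\psi_i|\phi_j\rangle|^2$, the Wasserstein distance is
$$
W=1-\max_{\pi\in S_N}\frac1N\sum_iX_{i\pi(i)}.
$$
This equals the transport formulation of Ref. [1] by Birkhoff's theorem. Changing each $X_{ij}$ by at most $\epsilon$ changes $W$ by at most $\epsilon$.

The MMD-$k$ distance is $\bar F_{11}^{(k)}+\bar F_{22}^{(k)}-2\bar F_{12}^{(k)}$, where $\bar F^{(k)}_{12}=N^{-2}\sum_{i,j}X_{ij}^k$. The other two terms are defined in the same way within each ensemble.

Reference [1] requires the states of an ensemble to be distinct, whereas we allow repetitions. This changes no sample complexity. For a fixed protocol, the distances and the output law are continuous in the states, so a guarantee for distinct states extends to their limits. All logarithms are natural unless marked otherwise.

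## III. Sampling and Measurement in Batches

**Definition III.1 (Batched protocol).** A batch-$q$ protocol has $T$ rounds. In each round it receives $q$ fresh samples from each ensemble and applies any positive operator valued measure (POVM) to the $2q$ registers. The POVM may depend on all labels and outcomes seen so far. No quantum system is kept between rounds. We write $M_q(N,d,\epsilon,\delta)$ for the least $M=qT$ with which such a protocol estimates $W$ on every input, with additive error $\epsilon$ and failure probability at most $\delta$.

**Definition III.2 (Pairwise protocol).** A pairwise protocol has $M$ rounds. In each round it chooses two ensembles, possibly the same one twice, and measures one sample from each with any joint POVM. All choices may be adaptive, and no quantum system is kept between rounds.

The SWAP-test model of Ref. [1] is the case of Definition III.2 in which every measurement is a SWAP test. We record its outcome as $\pm1$, so that its mean is the fidelity.

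## IV. Sample Complexity under Restricted Measurements

### A. Sample complexity of Wasserstein distance with batches

**Theorem IV.1 (General lower bound for batched protocols).** *Fix $\gamma\in(0,1)$ and $\epsilon,\delta\in(0,1/2)$. There is $c_0>0$ such that, for all sufficiently large $N$, all $d\ge N^4$ and all $1\le q\le c_0N\log N$,*
$$
M_q(N,d,\epsilon,\delta)\ge\frac{N^{2-\gamma}}{\sqrt q}.
$$

The proof is in Appendices A and B. Each state of $\mathcal E_1$ is repeated at a few hidden labels of $\mathcal E_2$, and the number of repetitions has the same low moments under two hypotheses. A successful protocol must therefore be sensitive to many hidden repetitions of one state together. We bound this sensitivity for every POVM, in a form that can be multiplied over adaptive rounds.

The bound is attained up to the factor $N^\gamma$ and logarithms.

**Theorem IV.2 (Upper bound for batched protocols).** *For every $d$, every $1\le q\le N$ and all $\epsilon,\delta\in(0,1/2)$,*
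$$
M_q(N,d,\epsilon,\delta)=O\!\left(\frac{N^2\log(N/\delta)}{\epsilon^2\sqrt q}\right).
$$
*The protocol is nonadaptive and estimates all $X_{ij}$ to error $\epsilon$.*

The protocol maps the batch to registers whose dimension is typically $O(\sqrt q)$, while preserving the expectation of every SWAP. It then measures all registers in one basis and records which pairs agree (Appendix C).

For $N<q\le N\log N$, discarding all but $N$ samples of each batch loses at most a factor $\log N$. Hence, for $d\ge N^4$ and fixed $\epsilon,\delta\in(0,1/2)$,
$$
M_q=N^{2\pm o(1)}/\sqrt q\qquad\text{whenever }q=o(N\log N).
$$
A standard argument, also in Appendix C, shows that the range of $q$ in Theorem IV.1 is optimal up to a constant.

**Proposition IV.3 (One large batch).** *Fix $\epsilon,\delta\in(0,1/2)$. There is $C$ such that, for all sufficiently large $N$ and every $d$, one round with $q=\lceil CN\log N\rceil$ estimates $W$ with error $\epsilon$ and failure probability at most $\delta$.*

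### B. Sample complexity with pairwise measurements

In this subsection the failure probability is $1/3$ and $N$ is sufficiently large. The proofs are in Appendix D.

**Theorem IV.4 (Optimality of the SWAP-test estimator).** *Let $0<\epsilon\le1/150$ and $d\ge N^5\epsilon^{-4}$. Every pairwise protocol that estimates $W$ to error $\epsilon$ needs $\Omega(\epsilon^{-2}N^2\log N)$ rounds. For SWAP-test protocols, $d\ge2N$ suffices.*

This matches the upper bound of Ref. [1] in both $N$ and $\epsilon$.

**Theorem IV.5 (Linear cost of MMD-$k$).** *Fix $k\ge2$ and $\epsilon\in(0,1/4)$. In any dimension, $O(k^4\epsilon^{-4}N)$ SWAP tests estimate MMD-$k$ to error $\epsilon$. At least $N/60$ rounds are necessary for SWAP-test protocols when $d\ge2$, and for all pairwise protocols when $d\ge N^3$.*

Appendix D of Ref. [1] states a lower bound of order $N^{2-2/k}$ for SWAP-test estimators. Its hard instance has all cross fidelities below $1/N$ and requires $\epsilon=O(N^{-k})$. Theorem IV.5 shows that, for $k\ge3$, that bound does not extend to fixed error.

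## V. Conclusion and Discussion

In large dimension, joint measurements on $q$ samples reduce the cost of the Wasserstein distance by about $\sqrt q$, until the cost reaches about $N^{3/2}$. Almost all of the remaining factor $\sqrt N$ is gained over a constant-factor change in $q$, at $q=\Theta(N\log N)$.

Some growth of the dimension is necessary, since single-copy tomography is efficient for fixed $d$. We have not optimized the condition $d\ge N^4$. Our lower bounds do not cover a small quantum memory that stays coherent throughout the experiment. We also leave open whether $N^\gamma$ in Theorem IV.1 can be replaced by a polylogarithm, and how the cost of MMD-$k$ depends on $q$.

## Appendix A: Proof of Theorem IV.1

We work in the group algebra $\mathbb C[S_n]$, with $\pi^*=\pi^{-1}$, and write $\tau(z)$ for the coefficient of the identity in $z$. A linear functional $\nu$ is *positive* if $\nu(z^*z)\ge0$ for all $z$. It then satisfies the Cauchy–Schwarz inequality $|\nu(a^*b)|^2\le\nu(a^*a)\nu(b^*b)$.

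The *record* of a protocol is its list of labels and outcomes. We write outcomes as discrete. For general POVMs the sums become integrals.

### 1. Removing the common reference frame

Suppose the states are $Vx$, where the unit vectors $x\in\mathbb C^D$ are fixed and $V:\mathbb C^D\to\mathbb C^d$ is one Haar-random isometry. The *ideal process* instead draws a new $V$ in each round. For a product vector $x$ on $n$ registers, put
$$
Y(x)=\sum_{\pi\in S_n}\langle x|\pi^{-1}|x\rangle\,\pi .
$$

**Lemma A.1.** *Suppose a protocol measures $n$ registers in each of $T$ rounds, and $(nT)^2\le d$.*

*(i) In a round of the ideal process with input vector $x$, outcome $y$ has probability $\omega_y(Y(x))$. The $\omega_y$ are positive functionals that depend only on the POVM and satisfy $\sum_y\omega_y=\tau$.*

*(ii) The true and ideal laws of the record, averaged over the isometries, are within $(nT)^2/d$ in total variation.*

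*Proof.* Let $\Phi_n=\sum_\pi d^{\,\mathrm{cyc}(\pi)-n}\pi$, where $\mathrm{cyc}$ counts cycles. This element is central, and $\operatorname{Tr}z=d^n\tau(\Phi_nz)$ on $(\mathbb C^d)^{\otimes n}$. Jucys' identity [13] gives $\Phi_n=\prod_{b\le n}\bigl(1+d^{-1}\sum_{a<b}(a\,b)\bigr)$, with commuting factors. Hence, as in Ref. [14],
$$
1-n^2/2d\preceq\Phi_n\preceq e^{n^2/2d}.
$$

By Schur–Weyl duality, the Haar average of $V^{\otimes n}xx^\dagger V^{\dagger\otimes n}$ lies in $\mathbb C[S_n]$. Its trace against $\pi^{-1}$ is $\langle x|\pi^{-1}|x\rangle$, so it equals $d^{-n}\Phi_n^{-1}Y(x)$. For a POVM $\{E_y\}$, part (i) follows with $\omega_y(z)=d^{-n}\operatorname{Tr}(E_y\Phi_n^{-1}z)$.

For (ii), let $G$ be a $d\times D$ standard complex Gaussian matrix. Wick's formula gives $Y(x)=\mathbb E\,G^{\otimes n}xx^\dagger G^{\dagger\otimes n}\succeq0$. Bombieri's inequality [15], in Gaussian normalization, states that $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$ for homogeneous holomorphic polynomials $f,g$ in the entries of $G$.

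Fix a record. It determines the vector $x_t$ and POVM element $E_t$ of each round. Put $x=\bigotimes_tx_t$ and $E=\bigotimes_tE_t$. Decomposing each $E_t$ into rank-one terms and applying Bombieri's inequality gives
$$
\operatorname{Tr}[EY(x)]\ge\prod_t\operatorname{Tr}[E_tY(x_t)].
$$
The label probabilities are the same in both processes. By the bounds on $\Phi_{nT}$ and $\Phi_n$, the true probability of the record is therefore at least its ideal probability times
$$
e^{-(nT)^2/2d}(1-n^2/2d)^T\ge1-(nT)^2/d.\qquad\square
$$

### 2. Construction of the two hypotheses

Choose $\alpha>0$ with $1-6\alpha>2\epsilon$, and set $\beta=\gamma/200$ and $r=\lceil2/\beta\rceil$. Lemma E.2 gives a constant $L$ and distributions $\mu_0,\mu_1$ on $\{0,\dots,L\}$. They have equal moments through order $r$, their mean is at most $1+\alpha$, and $\mu_0(1),\mu_1(0)\ge1-\alpha$.

Let $e_1,\dots,e_N,g_1,\dots,g_N$ be an orthonormal basis of $\mathbb C^{2N}$. Label $i$ of $\mathcal E_1$ carries $e_i$. Call the first $\lfloor(1-2\alpha)N\rfloor$ of these labels *roots*.

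Under hypothesis $b$, draw $z_i\sim\mu_b$ independently for the roots. Then choose uniformly random disjoint sets $Z_i\subseteq[N]$ of sizes $z_i$. If $\sum_iz_i>N$, take all the sets empty. Label $j$ of $\mathcal E_2$ carries $e_i$ if $j\in Z_i$, and carries $g_j$ if it belongs to no $Z_i$. Finally, apply one Haar-random isometry into $\mathbb C^d$.

We have $W=1-|\{i:Z_i\ne\emptyset\}|/N$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$,
$$
W\le4\alpha\ \text{ under hypothesis }0,\qquad W\ge1-2\alpha\ \text{ under hypothesis }1.
$$
An $(\epsilon,\delta)$-estimator thus distinguishes the hypotheses with advantage $1-2\delta-o(1)$.

Assume $M<N^{2-\gamma}/\sqrt q$. We show that the two laws of the record are within $o(1)$ of each other, which is a contradiction. Since $(2M)^2/d=o(1)$, Lemma A.1 lets us work in the ideal process.

### 3. Sensitivity of one round

Fix a root $i$ and the sets of all other roots. Let $\mathcal F$ be the labels of $\mathcal E_2$ outside those sets. For a function $F$ of $B\subseteq\mathcal F$, and for $C\subseteq\mathcal F\setminus B$, define
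$$
\partial_CF(B)=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}F(B\cup C').
$$
Fix the labels of a round and suppose $Z_i=B$. Group the $2q$ register positions into blocks according to the vector they carry. Let $H_B$ be the subgroup that preserves every block. The element $Y(x)$ is then $Y_B=\sum_{\pi\in H_B}\pi$.

**Proposition A.2.** *There is $K=K(L)>1$ with the following property. Let $J=\min\{q,N\}$, and suppose each label occurs at most $m$ times in the round, where $m\ge1$. If $c\ge1$ and $|B|+c\le L$, then for every POVM*
$$
\sum_{C\subseteq\mathcal F\setminus B,\ |C|=c}\ \sum_y|\omega_y(\partial_CY_B)|\le K^mJ^{\,c-\max\{1/2,\ c/36\}}.
$$
*For $c=1$, the left side is zero unless $i$ or a label of $B$ occurs in the round.*

We prove this in Appendix B. To apply it, set
$$
\kappa=\frac{\gamma}{4\log K},\qquad m=\lfloor\kappa\log N\rfloor,\qquad c_0=\kappa e^{-1-4/\kappa},
$$
so that $K^m\le N^{\gamma/4}$. A given label occurs more than $m$ times in a round with probability at most
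$$
\left(\frac{eq}{N(m+1)}\right)^{m+1}\le N^{-4}.
$$
Modify the protocol to use the trivial POVM in any round where some label does so. There are $2N$ labels and $T\le N^2$ rounds, so the law of the record changes by at most $2/N$. In such a round all differences $\partial_C$ with $C\neq\emptyset$ of the outcome probability vanish.

### 4. Sensitivity of an adaptive protocol

Let $P^{(t)}(B)$ be the law of the first $t$ rounds when $Z_i=B$. Then $P^{(t)}(B)=P^{(t-1)}(B)f_t(B)$, where $f_t$ is the conditional probability of the labels and outcome of round $t$.

Put $D_A^{(t)}=\partial_AP^{(t)}(\emptyset)$. The product rule for finite differences gives, for each record,
$$
D_A^{(t)}=\sum_{B\subseteq A}D_B^{(t-1)}\,\partial_{A\setminus B}f_t(B).\tag{A1}
$$
With $\eta=N^{\beta-1}$, define
$$
\Psi_t=\sum_{|A|\le L}\eta^{|A|}\|D^{(t)}_A\|_1,\qquad
\theta_c=\eta^c\sup\sum_{|C|=c}\|\partial_Cf_t(B)\|_1 .
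$$
The supremum is over $t$, the earlier record, and $B$ with $|B|+c\le L$. The last norm sums over the labels and outcome of round $t$.

We have $\Psi_0=1$ and $\|f_t(B)\|_1=1$. Equation (A1) therefore yields
$$
\Psi_T\le\Bigl(1+\sum_{c=1}^L\theta_c\Bigr)^T.
$$
Now use Proposition A.2 and $T\le N^{2-\gamma}J^{-3/2}$. For $c=1$, the root or a label of $B$ occurs with probability at most $LJ/N$. We obtain
$$
T\theta_c\le
\begin{cases}
LN^{\beta-3\gamma/4}, & c=1,\\
N^{\beta c-3\gamma/4}(J/N)^{c-2}\le N^{-3\gamma/100}, & 2\le c\le144,\\
N^{9/4+c/200-c/36}\le N^{-1}, & c>144.
\end{cases}
$$
Hence $\Psi_T\le2$ for large $N$. Let $\bar D_s$ be the average of $D_A^{(T)}$ over the $s$-subsets $A$ of $\mathcal F$. If $|\mathcal F|\ge\alpha N/2$, then
$$
\|\bar D_s\|_1\le2\eta^{-s}\binom{|\mathcal F|}{s}^{-1}=O(N^{-\beta s})\qquad(s\le L).\tag{A2}
$$

### 5. Changing one root at a time

Pass from hypothesis 0 to hypothesis 1 by changing the law of one $z_i$ at a time. In each step, condition on the sizes and sets of the other roots. Their total size has mean at most $(1-\alpha)N$. So it is at most $(1-\alpha/2)N$ except with probability $e^{-\Omega(N)}$. On this event $|\mathcal F|\ge\alpha N/2$, and $Z_i$ is a uniform $z_i$-subset of $\mathcal F$.

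Möbius inversion gives $P^{(T)}(Z)=\sum_{A\subseteq Z}D_A^{(T)}$. The step therefore changes the conditional law of the record by
$$
\sum_{s=0}^L\left[\mathbb E_{\mu_1}\binom zs-\mathbb E_{\mu_0}\binom zs\right]\bar D_s.\tag{A3}
$$
The terms with $s\le r$ vanish because the moments match. By (A2), the rest have norm $O(N^{-2})$. Summing over at most $N$ roots, the two laws differ by $O(1/N)$. This proves Theorem IV.1. $\square$

## Appendix B: Proof of Proposition A.2

Implicit constants in this appendix depend only on $L$. Write $H=H_B$. The element $\Pi=Y_B/|H|$ is a projector, and we define
$$
\nu_y(z)=|H|\,\omega_y(\Pi z\Pi).
$$
These functionals are positive and unchanged by multiplication by elements of $H$ on either side. Moreover,
$$
\sum_y\nu_y(\pi)=|H|\,\tau(\Pi\pi)=\mathbf 1\{\pi\in H\}.\tag{B1}
$$
We discard outcomes with $\nu_y(1)=0$, since $\nu_y=0$ for them.

*Step 1: Reduction to one pattern.* Let $\Omega_j$ be the set of positions of label $j\in\mathcal F\setminus B$, and let $\Omega_0$ be the set of positions carrying $e_i$ when $Z_i=B$.

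By inclusion–exclusion, $\partial_CY_B$ is the sum of those $\pi\in H_{B\cup C}$ that preserve none of the sets $\Omega_j$, $j\in C$. It vanishes if one of these sets is empty. It also vanishes if $c=1$ and $\Omega_0$ is empty, which proves the last assertion of the proposition.

This set of permutations is invariant under $H$ on both sides. Hence $\omega_y(\partial_CY_B)=\sum_\sigma\nu_y(\sigma)$, with one representative $\sigma$ for each coset $\sigma H$ in the set. The number of cosets is at most the multinomial coefficient
$$
[H_{B\cup C}:H]\le(L+1)^{(L+1)m}.
$$
Take each $\sigma$ supported on $\Omega_0\cup\bigcup_{j\in C}\Omega_j$. After multiplying on the left by an element of $H$, we may assume that each position of $\Omega_j$, $j\in C$, is either fixed or sent outside $\Omega_j$.

Bound the sum over $C$ by a sum over ordered tuples $\mathbf j=(j_1,\dots,j_c)$ of distinct labels. A random coloring of the labels with $c$ colors gives $j_s$ the color $s$ for every $s$ with probability $c^{-c}$. There are also at most $m^c$ choices for the multiplicities of the labels. At a cost $(cm)^c$, we may thus restrict to
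$$
\mathbf j\in\mathcal F_1\times\dots\times\mathcal F_c,
$$
where the pools $\mathcal F_s$ are disjoint and all labels in a pool have the same positive multiplicity. Each pool has at most $J$ labels.

Number the positions of each label. A *pattern* is a permutation of some fixed positions outside the pools, together with one abstract block for each pool. Substituting $\Omega_{j_s}$ for block $s$ turns a pattern $\sigma$ into a permutation $\sigma_{\mathbf j}$. The coset representatives can be taken from the same list of patterns for every $\mathbf j$.

All factors lost so far are at most exponential in $m$. It therefore suffices to prove, for each pattern in the list,
$$
\Sigma:=\sum_{\mathbf j}\sum_y|\nu_y(\sigma_{\mathbf j})|=O\bigl(J^{\,c-\max\{1/2,\ c/36\}}\bigr).\tag{B2}
$$

*Step 2: Factoring out separated blocks.* Call a set $I$ of blocks *separated* for a pattern $\rho$ if each of them has a moved position, and all their moved positions are sent outside the union of the blocks in $I$.

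Fix the labels of the other blocks. For $s\in I$, let $U_{s,j_s}$ be the ordered tuple of moved positions of $\Omega_{j_s}$, and put $V_s=\rho_{\mathbf j}^{-1}(U_{s,j_s})$. The tuples $V_s$ are disjoint and lie outside the pools indexed by $I$. Writing $(V\,U)$ for the entrywise exchange of two tuples, we have
$$
\rho_{\mathbf j}=\rho'\prod_{s\in I}(V_s\,U_{s,j_s}).\tag{B3}
$$
The permutation $\rho'$ fixes the blocks in $I$ pointwise. Thus neither $\rho'$ nor the $V_s$ depend on $(j_s)_{s\in I}$.

For fixed $s$, the exchanges $(V_s\,U_{s,j})$, $j\in\mathcal F_s$, are the transpositions $(0\,j)$ in a copy of $S_{|\mathcal F_s|+1}$. The copies for different $s$ have disjoint supports. Let $G_s$ be the subgroup that permutes the tuples $U_{s,j}$, and let $R_s\in\mathbb C[G_s]$ be the element $R$ of Lemma E.1.

The tuples $U_{s,j}$ lie in different blocks of $H$, so $G_s\cap H=\{1\}$. By (B1),
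$$
\sum_y\nu_y=\tau\quad\text{on }\mathbb C[G_s].\tag{B4}
$$

*Step 3: A saving of $J^{1/2}$ from one block.* The set $\{1\}$ is separated for $\sigma$. Fix $j_2,\dots,j_c$. For each $y$, choose phases $b_{y,j}$ such that $A_y=\sum_jb_{y,j}(V_1\,U_{1,j})$ satisfies $\sum_{j_1}|\nu_y(\sigma_{\mathbf j})|=\nu_y(\rho'A_y)$.

Cauchy–Schwarz and Lemma E.1(ii) bound this quantity by $4\sqrt{\nu_y(1)\nu_y(R_1^2)}$. By Cauchy–Schwarz over $y$ and (B4), the sum over $y$ is at most $4\sqrt{\tau(R_1^2)}$. Lemma E.1(i) gives
$$
\tau(\mathbf 1\{R_1\ge h\})\le\frac2{h!}\binom Jh\le2\left(\frac{e^2J}{h^2}\right)^h,
$$
so $\tau(R_1^2)=O(J)$. Hence $\Sigma=O(J^{c-1/2})$.

*Step 4: A saving from every separated block.* Define
$$
\Gamma(\pi)=\sum_y\frac{|\nu_y(\pi)|^2}{\nu_y(1)}
$$
on permutations, and extend it linearly. This functional is positive by the Schur product theorem. It satisfies $\Gamma(1)=1$, $0\le\Gamma(\pi)\le1$ and $\sum_y|\nu_y(\pi)|\le\sqrt{\Gamma(\pi)}$. We claim that in the situation of (B3),
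$$
\sum_{(j_s)_{s\in I}}\Gamma(\rho_{\mathbf j})=O(J^{2|I|/3}).\tag{B5}
$$

Consider a subgroup $S_h\le G_s$ that permutes $h$ of the tuples. On it, $\nu_y(\pi)=\sum_\lambda\operatorname{Tr}[A_{y\lambda}\lambda(\pi)]$ with $A_{y\lambda}\succeq0$. Here $\lambda$ runs over the irreducible representations, of dimensions $f_\lambda$. By (B4), $\sum_y\operatorname{Tr}A_{y\lambda}=f_\lambda^2/h!$. Also $\operatorname{Tr}A_{y\lambda}^2\le\nu_y(1)\operatorname{Tr}A_{y\lambda}$. Schur orthogonality gives
$$
\frac1{h!}\sum_{\pi\in S_h}\Gamma(\pi)
=\sum_{y,\lambda}\frac{\operatorname{Tr}A_{y\lambda}^2}{f_\lambda\,\nu_y(1)}
\le\frac1{h!}\sum_\lambda f_\lambda\le\sqrt{\frac{2^h}{h!}}.
$$
The last step uses $\sum_\lambda f_\lambda^2=h!$ and the fact that $h$ has at most $2^h$ partitions.

This bounds the value of $\Gamma$ on both the symmetrizer and the antisymmetrizer of $S_h$. By Lemma E.1(i),
$$
\Gamma(\mathbf 1\{R_s\ge h\})\le2\binom Jh\sqrt{\frac{2^h}{h!}}\le2\left(\frac{7J}{h^{3/2}}\right)^h .
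$$
Consequently $\Gamma(R_s^{2l})^{1/2l}=O(J^{2/3})$ for $1\le l\le L$.

Put $l=|I|$ and $\Theta_s=\sum_j(V_s\,U_{s,j})$. These elements are self-adjoint and commute. Cauchy–Schwarz, Hölder's inequality and Lemma E.1(ii) give
$$
\Gamma\Bigl(\rho'\prod_s\Theta_s\Bigr)\le\Gamma\Bigl(\prod_s\Theta_s^2\Bigr)^{1/2}\le\prod_s\Gamma(\Theta_s^{2l})^{1/2l}\le\prod_s\Gamma(R_s^{2l})^{1/2l}.
$$
The left side is the sum in (B5), so the claim follows.

*Step 5: Producing many separated blocks.* Let $\Sigma'=\sum_{\mathbf j}\Gamma(\sigma_{\mathbf j})$. Since $\Sigma\le(J^c\Sigma')^{1/2}$, it remains to show that $\Sigma'=O(J^{c-c/18})$.

Form a graph on $[c]$ by joining two blocks when $\sigma$ sends a position of one into the other. Take a maximal matching, with $l$ edges. If $l<c/3$, the unmatched blocks form a separated set of size greater than $c/3$. Then (B5) gives $\Sigma'=O(J^{c-c/9})$.

Suppose $l\ge c/3$. Orient each matching edge so that $\sigma$ sends a position of its tail into its head. Write $\mathbf j=(\mathbf j',\mathbf u)$, where $\mathbf u$ lists the labels of the $l$ heads. Cauchy–Schwarz, first over $\mathbf j'$ and then for $\Gamma$, yields
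$$
(\Sigma')^2\le J^{c-l}\sum_{\mathbf u,\mathbf v}\sum_{\mathbf j'}\Gamma\bigl(\sigma_{(\mathbf j',\mathbf u)}^{-1}\,\sigma_{(\mathbf j',\mathbf v)}\bigr).
$$

Fix $\mathbf u,\mathbf v$ that differ in exactly $w$ heads. There are $O(J^{l+w})$ such pairs. As a function of $\mathbf j'$, the permutation in the last display comes from a pattern.

Consider a position in a block that is not a head. If $\sigma$ sends it into a head $t$ with $u_t\ne v_t$, the product sends it into $\Omega_{v_t}$, because $\sigma_{(\mathbf j',\mathbf u)}$ fixes $\Omega_{v_t}$ pointwise. Otherwise the product fixes it. The $w$ tails matched to the differing heads therefore form a separated set.

By (B5), or trivially if $w=0$, the inner sum is $O(J^{c-l-w/3})$. Thus
$$
(\Sigma')^2=O\Bigl(J^{c-l}\max_{w\le l}J^{c+2w/3}\Bigr)=O(J^{2c-l/3})=O(J^{2c-c/9}).
$$
Together with Step 3, this proves (B2) and the proposition. $\square$

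## Appendix C: Upper Bounds: Proofs for Section IV A

### 1. Proof of Theorem IV.2

*One round.* Put $n=2q$. Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda^d\otimes\mathcal P_\lambda$, with permutations acting only on $\mathcal P_\lambda$.

Measure $\lambda$, and let $h$ be its number of rows. Replace the first factor by the maximally mixed state on $\mathcal Q_\lambda^h$, and regard the result as a state on $(\mathbb C^h)^{\otimes n}$. Measure each register $a$ in the computational basis, with outcome $o_a$. Set
$$
Z_{ab}=(h+1)\mathbf 1\{o_a=o_b\}.
$$

Let $s_\lambda$ be the expectation of the transposition $(a\,b)$ conditional on $\lambda$. The replacement preserves it, and $\mathbb E s_\lambda$ is the fidelity of the two input states. The new state is invariant under $U^{\otimes n}$ for $U\in U(h)$. Averaging the projector onto $\{o_a=o_b\}$ over this action gives $(1+(a\,b))/(h+1)$. Hence
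$$
\Pr(o_a=o_b\mid\lambda)=\frac{1+s_\lambda}{h+1},
$$
and $Z_{ab}-1$ is an unbiased estimate of the fidelity, for all pairs at once.

On a product of pure states, the antisymmetrizer of $l$ registers has expectation $\det(\text{Gram matrix})/l!\le1/l!$. Lemma E.1(i) gives $\Pr(h\ge l)\le(e^2n/l^2)^l$, which is at most $e^{-l}$ for $l\ge e^{3/2}\sqrt n$. For an absolute constant $C$ and all integers $p\ge2$, it follows that
$$
\mathbb EZ_{ab}^p\le2\,\mathbb E(h+1)^{p-1}\le p!\,(C\sqrt q)^{p-1}.\tag{C1}
$$

*Many rounds.* Conditional on the labels, the rounds are independent. For each pair $(i,j)$, average one estimate from each of the first $s$ rounds that contain both labels. By (C1) and Bernstein's inequality, the error exceeds $\epsilon$ with probability at most $2\exp[-\Omega(s\epsilon^2/\sqrt q)]$. Choose $s=\lceil C'\epsilon^{-2}\sqrt q\log(N/\delta)\rceil$ with $C'$ large.

A round contains both labels with probability $[1-(1-1/N)^q]^2\ge q^2/4N^2$. With $T=\lceil8sN^2/q^2\rceil$, fewer than $s$ such rounds occur with probability at most $e^{-s/4}$. A union bound over the $N^2$ pairs proves the theorem. $\square$

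### 2. Proof of Proposition IV.3

Let $F_\pi=N^{-1}\sum_iX_{i\pi(i)}$ and $F^*=\max_\pi F_\pi=1-W$. We first compare $F^*$ with a threshold $\vartheta$, using $m=\lceil32\epsilon^{-2}\log N\rceil$ copies of every state. Call their joint state $\Psi$.

Let $A_\pi$ be the average of the $Nm$ disjoint SWAPs that pair the copies according to $\pi$. Let $P_\pi=\mathbf 1\{A_\pi\ge\vartheta\}$. By Hoeffding's inequality, a measurement of $A_\pi$ deviates from $F_\pi$ by at least $\epsilon/2$ in a given direction with probability at most $\zeta=N^{-4N}$.

Measure $\Lambda=\sum_\pi P_\pi$, and accept if the result is at least $\sqrt\zeta$.

- If $F^*\le\vartheta-\epsilon/2$, Markov's inequality bounds the acceptance probability by $N!\sqrt\zeta=o(1)$.
- If some $F_\pi\ge\vartheta+\epsilon/2$, let $Q$ be the rejecting projector. Then $QP_\pi Q\preceq Q\Lambda Q\preceq\sqrt\zeta$, so $\|Q\Psi\|\le\|QP_\pi\|+\|(1-P_\pi)\Psi\|\le\zeta^{1/4}+\zeta^{1/2}$.

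Run this test on separate copies for every multiple $\vartheta$ of $\epsilon/2$ in $[0,1]$. The largest accepted threshold, or zero if there is none, is within $\epsilon$ of $F^*$ with probability $1-o(1)$. By a Chernoff bound, a batch of size $O(\epsilon^{-3}N\log N)$ supplies the required copies with probability $1-o(1)$. $\square$

## Appendix D: Pairwise Measurements: Proofs for Section IV B

For two registers with fidelity $F$, we have $Y=1+FS$, where $S$ is their transposition. In the ideal process, outcome $y$ has probability
$$
\frac{1+F}2\,\omega_y(1+S)+\frac{1-F}2\,\omega_y(1-S).
$$
Both $y\mapsto\omega_y(1\pm S)$ are probability distributions, so the round can be simulated from one SWAP test.

By Lemma A.1, a lower bound for SWAP tests therefore extends to all pairwise protocols when $M^2=o(d)$. This condition holds under the dimension assumptions of both theorems. We may also give the protocol $M$ tests of each of the three types $(1,1)$, $(1,2)$ and $(2,2)$ in advance, which removes adaptivity.

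### 1. Proof of Theorem IV.4

Let $a=50\epsilon\le1/3$. Use $\lfloor N/6\rfloor$ roots, with disjoint random sets $Z_i$ as in Appendix A, and with size distributions on $\{0,1,2,3\}$ given by
$$
\mu_0=(\tfrac14,0,\tfrac34,0),\qquad\mu_1=(0,\tfrac34,0,\tfrac14).
$$
Their first two moments agree. With $Z_i=\emptyset$ for the other labels, set
$$
\psi_i=\sqrt{1-a|Z_i|}\,e_i+\sqrt a\sum_{j\in Z_i}g_j,\qquad\phi_j=g_j .
$$
Each ensemble is orthonormal, and $X_{ij}=a\mathbf 1\{j\in Z_i\}$. Hence $W=1-a|\{i:Z_i\ne\emptyset\}|/N$. With probability $1-o(1)$, its values under the two hypotheses are separated by $(1/24-o(1))a>2\epsilon$.

Change one root $i$ at a time, as in Appendix A. Now $|\mathcal F|\ge N/2$ always, and (A3) equals $\bar D_3/4$. Let $T_j$ be the number of cross tests on the pair $(i,j)$, and let $\Lambda_j$ be the product of $1+a\xi$ over their outcomes $\xi$. Then
$$
D_A=P(\emptyset)\prod_{j\in A}(\Lambda_j-1).
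$$
Under $P(\emptyset)$ and conditional on the labels, the variables $\Lambda_j-1$ are independent and centered, with variances $(1+a^2)^{T_j}-1$. The products for different $A$ are thus orthogonal. For $|A|=3$, the sum $\sum_{j\in A}T_j$ is binomial with parameters $M$ and $3/N^2$. Therefore
$$
\|\bar D_3\|_1^2\le\binom{|\mathcal F|}3^{-1}\left(1+\frac{3a^2}{N^2}\right)^M.
$$
If $M\le N^2\log N/(6a^2)$, the right side is $O(N^{-5/2})$. Summing the norms over the roots, the hypotheses are within $O(N^{-1/4})$ in total variation. An accurate estimator would distinguish them with advantage $1/3-o(1)$, a contradiction. $\square$

### 2. Proof of Theorem IV.5

*Upper bound.* Let $\mathcal M$ be the set of matrices $A\in[0,1]^{N\times N}$ with $A_{ij}=\langle u_i,v_j\rangle$ for real vectors of norm at most one. It contains $X$, because fidelity is the Hilbert–Schmidt inner product of two pure density operators. Given $M$ tests $(i_t,j_t,\xi_t)$, let $\widehat X\in\mathcal M$ minimize $\sum_t(\xi_t-A_{i_tj_t})^2$.

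For independent random signs $s_t$, Grothendieck's inequality and a maximal inequality over $4^N$ sign patterns give
$$
\mathbb E\sup_{A\in\mathcal M}\Bigl|\sum_ts_tA_{i_tj_t}\Bigr|
\le2\,\mathbb E\max_{u,v\in\{\pm1\}^N}\Bigl|\sum_ts_tu_{i_t}v_{j_t}\Bigr|=O(\sqrt{NM}).
$$
The loss is $4$-Lipschitz in $A_{ij}$. By symmetrization and contraction, the expected excess risk of $\widehat X$ is $O(\sqrt{N/M})$. This excess risk equals $N^{-2}\sum_{i,j}(\widehat X_{ij}-X_{ij})^2$.

Since $x\mapsto x^k$ is $k$-Lipschitz on $[0,1]$, the estimate $N^{-2}\sum_{i,j}\widehat X_{ij}^k$ of $\bar F_{12}^{(k)}$ has expected error $O(k(N/M)^{1/4})$. Treat the other two terms in the same way and apply Markov's inequality.

*Lower bound.* Draw the states of $\mathcal E_1$ independently and uniformly from $\{|0\rangle,|1\rangle\}$. Draw those of $\mathcal E_2$ in the same way under hypothesis 0, and from $\{|+\rangle,|-\rangle\}$ under hypothesis 1. MMD-$k$ converges in probability to $0$ in the first case and to $1-2^{1-k}\ge1/2$ in the second.

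View the $3M$ tests as edges of a multigraph on the $2N$ labels. The expected number of cycles, including loops and repeated edges, is at most $\sum_{l\ge1}(6M/N)^l$. This is at most $1/9$ when $M\le N/60$.

If the graph is a forest, remove its leaves one at a time. The state at a leaf averages to $I/2$, so its test has mean $1/2$ independently of all remaining states and outcomes. The outcomes then have the same law under both hypotheses. The total variation distance is thus at most $1/9$, whereas an accurate estimator requires $1/3-o(1)$. $\square$

## Appendix E: Auxiliary Lemmas

**Lemma E.1.** *Let $R\in\mathbb C[S_J]$ be the central element whose value on the irreducible representation $\lambda$ is the larger of its numbers of rows and columns. For $I\subseteq[J]$, let $\Pi_I^+$ and $\Pi_I^-$ be the symmetrizing and antisymmetrizing projectors on $I$.*

*(i) The projector onto diagrams with at least $h$ rows is at most $\sum_{|I|=h}\Pi_I^-$. The projector onto diagrams with at least $h$ columns is at most $\sum_{|I|=h}\Pi_I^+$.*

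*(ii) Adjoin a point $0$. If $A=\sum_{j=1}^Jb_j(0\,j)$ with $|b_j|\le1$, then $A^*A\preceq16R^2$. For $\Theta=\sum_j(0\,j)$ and every $l\ge1$, we have $\Theta^{2l}\preceq R^{2l}$.*

*Proof.* (i) The sum $\sum_{|I|=h}\Pi_I^-$ is central and positive, so it acts as a nonnegative scalar on each $\lambda$. If $\lambda$ has at least $h$ rows, the branching rule shows that each summand is a nonzero projector there. The scalar is then at least one. The argument for columns is the same.

(ii) Work in an irreducible representation $\lambda$ of $S_{J+1}$, and let $p+1$ be the larger of its numbers of rows and columns. For $I\subseteq[J]$, the sum $\sum_{j\in I}(0\,j)$ is conjugate to a Jucys–Murphy element. Its eigenvalues are contents (column index minus row index) of boxes of $\lambda$ [13]. Its norm is therefore at most $p$, and in particular $\|\Theta\|\le p$.

By convexity, the same bound holds for any coefficients in $[0,1]$. Splitting the real and imaginary parts of the $b_j$ by sign gives $\|A\|\le4p$. Finally, $R\succeq p$ on $\lambda$, because restriction to $S_J$ removes one box. $\square$

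**Lemma E.2.** *For $\alpha>0$ and $r\ge1$, there are finitely supported distributions $\mu_0,\mu_1$ on the nonnegative integers with equal moments through order $r$, mean at most $1+\alpha$, and $\mu_0(1),\mu_1(0)\ge1-\alpha$.*

*Proof.* For a large integer $A$, interpolate at the nodes $0,A,A^2,\dots,A^r$. Every polynomial $p$ of degree at most $r$ satisfies $p(1)=\sum_u\ell_up(u)$, where
$$
\ell_0=\prod_{l=1}^r(1-A^{-l}),\qquad
\ell_{A^s}=A^{-s}\prod_{1\le l\le r,\ l\ne s}\frac{1-A^l}{A^s-A^l}.
$$
Writing $\delta_u$ for a point mass, the measures
$$
\delta_1+\sum_{\ell_u<0}|\ell_u|\,\delta_u\qquad\text{and}\qquad\sum_{\ell_u>0}\ell_u\,\delta_u
$$
have the same mass and the same moments through order $r$. Let $\mu_0$ and $\mu_1$ be their normalizations.

As $A\to\infty$, we have $\ell_0\to1$, $A\ell_A\to1$ and $A^s\ell_{A^s}\to0$ for $s\ge2$. Hence $\mu_0(1)$, $\mu_1(0)$ and the common mean all tend to one. $\square$
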